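# Risk convergence of stochastic gradient descent for non-separable logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

On separable data, stochastic gradient descent (SGD) minimizes the logistic risk at rate $\tilde O(1/t)$. With neither a margin nor a lower bound on curvature, the known guarantee is $O(1/\sqrt t)$. This work shows that the correct rate lies strictly between the two. If labels follow a logistic model of norm at most $B$, then for every bounded input distribution on $\mathbb R^d$, averaged SGD has excess risk $O((B^2/t)^{2/3}+d/t)$. The first term is tight already in the plane, even with adaptive step sizes, mini-batches, and averaging. By contrast, a one-pass variance-reduced method using $O(d)$ time per example attains $O((B^2\ln t+d)/t)$. All constants are universal. Both upper bounds follow from a high-probability inequality which holds for arbitrary label distributions and any number of classes.

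## 1 Overview

Given a distribution over pairs $(x,y)\in\mathbb R^d\times\{0,1\}$ with $|x|\le1$, logistic regression seeks to minimize

$$\mathcal R(w):=\mathbb E\big[\ln(1+e^{\langle w,x\rangle})-y\langle w,x\rangle\big].$$

Write $\sigma(s):=1/(1+e^{-s})$. SGD starts from $w_0:=0$, draws a fresh example at each step, and forms

$$w_{j+1}:=w_j-\eta_j\big(\sigma(\langle w_j,x_j\rangle)-y_j\big)x_j,\qquad \hat w_t:=\frac1t\sum_{j<t}w_j .$$

Ji and Telgarsky (2018) proved that $\mathcal R(\hat w_t)=\tilde O(1/t)$ with high probability when the data has a positive margin. Their first open problem asks what happens without separability.

The answer is easiest to state for *well-specified* data, meaning $\Pr[y=1\mid x]=\sigma(\langle w^*,x\rangle)$. Throughout, $C$ and $c$ are positive universal constants which may change between appearances, $\delta\in(0,1/2]$, and $L:=\ln(2/\delta)$.

**Theorem 1.1** (Simplification of Theorems 2.1 and 3.1). Let $B\ge3$ and $t\ge CB^2\ln(2t/\delta)^3$.

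1. **(Upper bound.)** For every well-specified distribution with $|w^*|\le B$, SGD with $\eta_j=(B^2/(tL^2))^{1/3}$ satisfies, with probability at least $1-\delta$,
$$\mathcal R(\hat w_t)-\mathcal R(w^*)\le C\left(\Big(\frac{B^2L}{t}\Big)^{2/3}+\frac{dL}{t}\right).$$

2. **(Lower bound.)** There is a well-specified distribution with $d=2$ and $|w^*|\le B$ such that, for any step sizes $\eta_j\in[0,1]$ chosen from the past, with probability at least $1-1/t$, every $w$ in the convex hull of $w_0,\dots,w_t$ satisfies
$$\mathcal R(w)-\mathcal R(w^*)\ge c\,(B^2/t)^{2/3}.$$

The exponent comes from an interaction between the two kinds of directions which Ji and Telgarsky isolate, curved and flat. Progress along nearly flat directions needs large steps, and leaves an error $B^2/(\eta t)$. Along curved directions, label noise makes the iterates fluctuate with variance $\eta$. Since $\sigma$ is nonlinear, these fluctuations push steadily along the flat directions, which costs $\eta^2$. Balancing the two errors gives $t^{-2/3}$.

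This suggests averaging the label noise before it enters the iterates. Section 2 does so with *anchored SGD*, a streaming variance-reduced method, and recovers the rate of the separable case.

**Theorem 1.2** (Simplification of Theorem 2.1). Anchored SGD reads at most $t$ examples once each, using $O(d)$ memory and $O(d)$ time per example. With step size $c/\ln(2t/\delta)$, for every well-specified distribution, its output $w$ satisfies, with probability at least $1-\delta$,

$$\mathcal R(w)-\mathcal R(w^*)\le C\,\frac{(1+|w^*|^2)\ln(2t/\delta)+dL}{t}.$$

Three features distinguish these results from earlier ones.

1. The upper bounds contain no margin, smallest eigenvalue, moment ratio, or factor $e^{B}$. To the author's knowledge, no rate better than $1/\sqrt t$ was known for SGD in this generality, and no $\tilde O(1/t)$ rate was known for a one-pass method with $O(d)$ memory.
2. The lower bound uses one distribution for all schedules. Step decay, growing batches, tail averaging, and early stopping do not escape it.
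3. The general upper bound needs neither a correct model nor a minimizer, and replaces $d$ by an effective dimension. It covers separable, partly separable, and noisy data together. Misspecification does have a price, described in Section 2.1.

The rest of the paper proceeds as follows.

**Upper bounds (Section 2).** Subtracting an explicit linear process from the iterates leaves online gradient descent on noiseless soft labels, where a perceptron-style argument applies.

**Lower bound (Section 3).** A potential function shows that, on a two-point distribution, no step size makes much progress along the flat direction.

**Open problems (Section 4) and appendices.** The paper closes with remaining questions and the deferred proofs.

### 1.1 Related work

The $1/\sqrt t$ rate is the standard one for convex stochastic approximation (Nemirovski et al., 2009). It improves when the optimal risk is near zero (Srebro et al., 2010), which underlies the fast rates for separable and nearly separable data (Ji and Telgarsky, 2018; Shamir, 2021; Telgarsky, 2022). The same small-loss argument is used here, after a change of variables which makes the losses small despite label noise.

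Comparing SGD with its linearization goes back at least to Polyak and Juditsky (1992). For logistic regression, Bach (2014) obtains the rate $O(1/(\lambda_{\min}t))$, where $\lambda_{\min}$ is the least Hessian eigenvalue at the optimum. The closest work is that of Bach and Moulines (2013), who remove $\lambda_{\min}$ entirely for least squares. For logistic regression they give a modified algorithm with rate $O(1/t)$. Its constants involve a kurtosis parameter and the ratio between the input covariance and the Hessian, and that ratio can be exponential in $B$. Theorem 1.2 needs neither quantity.

For strongly convex objectives, constant step SGD has a bias of order $\eta$ (Dieuleveut et al., 2020). Related noise-induced drifts appear in the work of Blanc et al. (2020), and in the lower bounds for local SGD of Glasgow et al. (2022). Section 3 turns such a drift into a barrier for adaptive schedules. Anchored SGD is a variant of streaming SVRG (Johnson and Zhang, 2013; Frostig et al., 2015); the contribution here is its analysis without strong convexity.

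Under arbitrary misspecification, linear predictors cannot compete with a ball of radius $B$ at rate $\mathrm{poly}(B)/t$ (Hazan et al., 2014). Improper predictors can, at greater computational cost (Foster et al., 2018; Mourtada and Gaïffas, 2022). Fast rates are also known for regularized empirical risk minimization (Marteau-Ferey et al., 2019), and Chen and Mazumdar (2026) analyze batch gradient descent under Gaussian inputs.

## 2 Upper bounds for general data

This section allows $k\ge2$ classes. An input is a matrix $x\in\mathbb R^{k\times d}$ whose rows satisfy $|x^i|\le1$, and a label is an index $y\in\{1,\dots,k\}$. For $s\in\mathbb R^k$, let $\sigma(s)$ be the softmax, and for a probability vector $p$ let $D(p,s):=\mathrm{KL}(p,\sigma(s))$. The risk and stochastic gradient are

$$\mathcal R(w):=-\mathbb E\ln\sigma(xw)_y,\qquad g(w;x,y):=x^\top(\sigma(xw)-e_y).$$

The binary case of Section 1 has $k=2$ and one row equal to zero. SGD uses $w_0=0$ and $w_{j+1}=w_j-\eta g(w_j;x_j,y_j)$.

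An *anchored pass* of length $t$ with anchor $w^\circ$ first computes the average $\bar g$ of $g(w^\circ;\cdot)$ over $t$ fresh examples. It then uses $t$ further examples to run

$$w_0:=0,\qquad w_{j+1}:=w_j-\eta\big(g(w_j;x_j,y_j)-g(w^\circ;x_j,y_j)+\bar g\big),$$

and returns $\hat w_t$. *Anchored SGD* with budget $t\ge 2$ runs passes of lengths $1,2,4,\dots,2^K$, where $K$ is maximal with $2^{K+2}-2\le t$. The first anchor is $0$, and each later anchor is the previous output. The method returns the output of the last pass.

### 2.1 Problem structure

Let $p(x)$ be a probability vector depending measurably on $x$. Let $\phi(x)$ be the matrix with centered rows $\phi^i:=x^i-x^\top p(x)$, so that $|\phi^i|\le 2$ and $\sigma(\phi(x)w)=\sigma(xw)$. Define

$$\varepsilon:=\phi^y,\qquad H(x):=\sum_ip_i(x)\,\phi^i(\phi^i)^\top,\qquad H:=\mathbb E H(x),$$

and note that $\operatorname{tr}H(x)\le1$. Call $p$ a *reference with constant* $\kappa\ge1$ if

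$$\mathbb E\varepsilon=0\qquad\text{and}\qquad\mathbb E\,\varepsilon\varepsilon^\top\preceq\kappa H. \tag{2.1}$$

By the first condition, the nonnegative convex function

$$\mathcal E(w):=\mathbb E\,D(p(x),xw)$$

differs from $\mathcal R(w)$ by a constant. There are three main examples.

1. **(Any distribution.)** The true conditional distribution of $y$ is a reference with $\kappa=1$. Here $\mathcal E$ is the excess over the Bayes risk.

2. **(Any binary distribution with a minimizer $w^*$.)** Take the predictions of $w^*$. Optimality gives $\mathbb E\varepsilon=0$. Since $(y-\sigma(s))^2\le e^{|s|}\sigma'(s)$, one may take $\kappa=e^{|w^*|}$. Here $\mathcal E=\mathcal R-\min\mathcal R$.

3. **(Any finite binary sample.)** Ji and Telgarsky (2018, Theorem 3.1) split the sample into two parts. A unit vector $\bar u$ separates the first with margin $\gamma>0$ and is orthogonal to the second, whose risk has a minimizer $\bar v\perp\bar u$. (Take $\bar u=0$ if the first part is empty.) Let $p$ be the limiting predictions of $\bar v+r\bar u$ as $r\to\infty$. Then $\varepsilon=0$ on the first part, so example 2 gives $\kappa=e^{|\bar v|}$. Here $\mathcal E=\mathcal R-\inf\mathcal R$, and $u=\bar v+\bar u\ln(t)/\gamma$ has $\mathcal E(u)\le e^{|\bar v|}/t$.

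Lastly, write $|v|_H^2:=v^\top Hv$. Summing over the eigenvalues $\lambda$ of $H$, define the effective dimension

$$d_\tau:=\sum_\lambda\min\{1,\tau\lambda\}\le\min\{d,\ \tau\operatorname{tr}H\}.$$

### 2.2 Population risk convergence

**Theorem 2.1.** Let $p$ be a reference with constant $\kappa$, let $t\ge2$, and suppose

$$0<\eta\le\frac{c}{\kappa\ln(kt/\delta)}. \tag{2.2}$$

Define

$$\Delta:=\min_u\left\{\mathcal E(u)+\frac{|u|^2+\ln k}{\eta t}\right\}+\frac{\kappa L\,d_{\eta t}}{t}.$$

Each of the following holds with probability at least $1-\delta$.

1. SGD satisfies $\mathcal E(\hat w_t)\le C\big(\Delta+(\kappa\eta L)^2\operatorname{tr}H\big)$.
2. The output $w$ of anchored SGD with budget $t$ satisfies $\mathcal E(w)\le C\Delta$.

Example 1 with $u=w^*$ gives the upper bounds of Theorems 1.1 and 1.2. On separable data $H=0$, and $u=\bar u\ln(t)/\gamma$ recovers the $\tilde O(1/t)$ rate of SGD. On any finite binary sample, example 3 gives rates $\tilde O(t^{-2/3})$ for SGD and $\tilde O(1/t)$ for anchored SGD, with constants depending only on $d$, $|\bar v|$, and $\gamma$.

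SGD and an anchored pass are analyzed together. With $G(w,x):=x^\top(\sigma(xw)-p(x))$, the stochastic gradient is $G-\varepsilon$, and both methods take the form

$$w_{j+1}=w_j-\eta\big(G(w_j,x_j)-\xi_j-F(x_j)+\bar F\big). \tag{2.3}$$

For SGD, $\xi_j=\varepsilon_j$ and $F=\bar F=0$. For an anchored pass, $F:=G(w^\circ,\cdot)$, while $\xi_j$ and $\bar F$ are the averages of $\varepsilon$ and $F$ over the preliminary batch. Set $\Phi:=\mathbb E|F(x)|^2$. In an anchored pass, Pinsker's inequality gives $\Phi\le2\mathcal E(w^\circ)$.

Define a linear process and the remainder by

$$\zeta_0:=0,\qquad\zeta_{j+1}:=(I-\eta H)\zeta_j+\eta\xi_j,\qquad v_j:=w_j-\zeta_j,$$

and let $\hat\zeta$ and $\hat v$ be their averages over $j<t$. The proof has three steps.

1. The process $\zeta_j$ barely moves each logit, although $|\zeta_j|$ may be large (cf. Lemma 2.2).
2. A small shift of the logits can be offset by tilting the soft label, at a cost of *fourth* order (cf. Lemma 2.3).
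3. The remainder $v_j$ performs perturbed online gradient descent on the tilted losses, which admit a small-loss bound (cf. Lemma 2.4).

For the first step, let $a_j:=\phi(x_j)\zeta_j\in\mathbb R^k$. With $\mathbb E_x$ denoting expectation over a fresh input, set

$$Z_0:=|\hat\zeta|_H^2,\qquad Z_2:=\frac1t\sum_{j<t}|\zeta_j|_H^2,\qquad Z_4:=\frac1t\sum_{j<t}\mathbb E_x\sum_ip_i(x)\min\{\langle\zeta_j,\phi^i\rangle^4,1\}.$$

Let $\Gamma:=\kappa Ld_{\eta t}/t$ for an anchored pass, and $\Gamma:=\kappa Ld_{\eta t}/t+(\kappa\eta L)^2\operatorname{tr}H$ for SGD.

**Lemma 2.2.** Under (2.2), with probability at least $1-3\delta$,

$$\max_{j<t}|a_j|_\infty\le\tfrac12,\qquad\Pr\nolimits_x\big[|\phi(x)\hat\zeta|_\infty>\tfrac12\big]\le t^{-2},\qquad Z_0+Z_4+\eta LZ_2\le C\Gamma .$$

No least eigenvalue appears because, by (2.1), directions with little contraction also receive little noise.

The second step is deterministic. Its constants do not depend on $p$ or $s$, which is how factors of $e^B$ are avoided.

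**Lemma 2.3.** Let $p$ be a probability vector and $s\in\mathbb R^k$.

1. If $|b|_\infty\le1$, then $D(p,s+b)\le C\big(D(p,s)+\sum_ip_ib_i^2\big)$.
2. If $|a|_\infty\le1/2$ and $\sum_ip_ia_i=0$, then $p'_i:=p_i(1+a_i)$ defines a probability vector, and
$$D(p',s+a)\le C\Big(D(p,s)+\sum_ip_ia_i^4\Big),\qquad D(p,s)\le C\Big(D(p',s+a)+\sum_ip_ia_i^4\Big).$$

*Proof.* By continuity, assume every $p_i>0$. With $\varphi(z):=e^z-1-z$, minimizing over $\theta$ verifies

$$D(p,s)=\min_{\theta\in\mathbb R}\sum_ip_i\,\varphi(s_i-\ln p_i+\theta).$$

For $|b|\le1$, one has $\varphi(z+b)\le C(\varphi(z)+b^2)$. When $|z|\le2$, this holds because $\varphi$ is comparable to $z^2$ on $[-3,3]$. When $|z|>2$, it holds because $\varphi'/\varphi$ is bounded outside $(-1,1)$. This proves part 1.

For part 2, let $b_i:=a_i-\ln(1+a_i)\in[0,a_i^2]$. The same formula shows that $D(p',s+a)$ lies between $\frac12D(p,s+b)$ and $\frac32D(p,s+b)$. Now apply part 1 at $s$ with shift $b$, and at $s+b$ with shift $-b$. ∎

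For the third step, suppose $|a_j|_\infty\le1/2$. Let $p'_j$ be the tilt of $p(x_j)$ by $a_j$, and define

$$f_j(v):=D\big(p'_j,\ \phi(x_j)v+a_j\big).$$

This function is convex and nonnegative, with $\nabla f_j(v_j)=G(w_j,x_j)-H(x_j)\zeta_j$. Pinsker's inequality gives $|\nabla f_j|^2\le2f_j$. Subtracting the recursion for $\zeta_j$ from (2.3) yields the central identity

$$v_{j+1}=v_j-\eta\nabla f_j(v_j)+\eta(\nu_j+\bar\nu), \tag{2.4}$$

where

$$\nu_j:=(H-H(x_j))\zeta_j+F(x_j)-\mathbb EF,\qquad\bar\nu:=\mathbb EF-\bar F .$$

The label noise $\xi_j$ has cancelled, and the $\nu_j$ are martingale differences.

**Lemma 2.4.** Consider SGD or an anchored pass of length $t\ge1$, under (2.2). For any fixed $u$, with probability at least $1-\delta$,

$$\mathcal E(\hat w_t)\le C\left(\mathcal E(u)+\frac{|u|^2+\ln k}{\eta t}+\Gamma+\eta L\Phi\right).$$

For SGD, $\Phi=0$ and this is part 1 of Theorem 2.1. For anchored SGD, the last term is a small multiple of the anchor's error, so the passes contract. Appendix A has the details.

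## 3 A matching lower bound for stochastic gradient descent

This section returns to the binary notation of Section 1, and enlarges the class of methods. Before step $j$, *adaptive SGD* chooses a step size $\eta_j\ge0$ and a batch size $n_j\ge1$ as arbitrary functions of the past. It then subtracts $\eta_j$ times the average gradient over $n_j$ fresh examples. It starts at $w_0=0$, and its choices may depend on the distribution.

**Theorem 3.1.** Let $B\ge3$, $t\ge B^2$, and $M:=1+(t/B^2)^{1/3}/\ln t$. There is a well-specified distribution with two inputs in $\mathbb R^2$ and $|w^*|\le B$ for which the following holds. If adaptive SGD uses at most $t$ examples and step sizes at most $M$, then with probability at least $1-1/t$, every $w$ in the convex hull of its iterates satisfies

$$\mathcal R(w)-\mathcal R(w^*)\ge c\,(B^2/t)^{2/3}.$$

To construct the distribution, take a small universal constant $c_0>0$, and set

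$$b:=c_0(B^2/t)^{1/3},\qquad\mu:=(2b/B)^2,\qquad w^*:=(-\ln9,\,-B/2).$$

The input is $x^{(1)}:=(1,0)$ with probability $19/20$, and $x^{(2)}:=(1/2,\sqrt\mu)$ otherwise. In the coordinates $w=(s,z/\sqrt\mu)$, the two logits are $s$ and $s/2+z$. The optimum has $z=-b$, whereas SGD starts at $z=0$. The goal is to show that $z$ never falls below $-b/2$.

Let $P_j$ and $Q_j$ be the averages over batch $j$ of $(\sigma(s_j)-y)\mathbf 1[x=x^{(1)}]$ and $(\sigma(s_j/2+z_j)-y)\mathbf 1[x=x^{(2)}]$. Then

$$s_{j+1}=s_j-\eta_j(P_j+Q_j/2),\qquad z_{j+1}=z_j-\mu\eta_jQ_j. \tag{3.1}$$

The argument again has three steps.

1. An error in $s$ of either sign pushes $z$ upward (cf. Lemma 3.2).
2. Label noise keeps creating such errors, which gives a drift inequality (cf. Lemma 3.3).
3. An exponential supermartingale turns this drift into a bound on the whole trajectory.

**Lemma 3.2.** For every $s\in\mathbb R$,

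$$\psi(s):=\frac{25}{24}\Big(\sigma(s)-\frac1{10}\Big)-\Big(\sigma(s/2)-\frac14\Big)\ge c\min\{(s+\ln9)^2,1\}.$$

*Proof.* With $v:=e^{s/2}$,

$$\psi(s)=\frac{5(9v^2-1)}{48(1+v^2)}-\frac{3v-1}{4(1+v)}=\frac{(3v-1)^2(v+7)}{48(1+v^2)(1+v)} .$$

The only zero is a double zero at $s=-\ln 9$, and both limits at $\pm\infty$ are positive. ∎

With $\alpha:=25/456$ and a small universal constant $\beta>0$, define

$$Y_j:=\Big(1+\frac\alpha2\Big)\frac{z_j}\mu-\alpha s_j+\beta\sqrt{1+(s_j+\ln9)^2},\qquad\omega_j:=\frac{\eta_j}{\sqrt{n_j}} .$$

Let $\mathbb E_j$ and $\operatorname{Var}_j$ be conditional on the past and on $(\eta_j,n_j)$.

**Lemma 3.3.** One has $|Y_{j+1}-Y_j|\le C\eta_j$ and $\operatorname{Var}_j(Y_{j+1})\le C\omega_j^2$. If $|z_j|\le b$, then also

$$\mathbb E_jY_{j+1}-Y_j\ge c\min\{\omega_j,\omega_j^2\}-Cb\eta_j .$$

The constants do not depend on $c_0$.

For batches of size one, the right side is at least $-Cb^2$ whatever the step size. Meanwhile, $Y$ must fall by about $b/\mu=B^2/(4b)$. This takes on the order of $B^2/b^3$ steps, which explains the choice of $b$. The full proof is in Appendix B.

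## 4 Open problems

**The last iterate.** Theorem 3.1 applies to every iterate, but Theorem 2.1 needs averaging. Does some decaying schedule give the last iterate a uniform $\tilde O(t^{-2/3})$ rate?

**Momentum and very large steps.** The lower bound covers neither momentum nor step sizes above $M$. Can either reach $\tilde O(1/t)$ without an anchor?

**Misspecification.** Competing exactly with the best linear predictor costs powers of $\kappa$, and the step size must be chosen with a bound on $\kappa$. What is the optimal dependence, and can a one-pass method adapt to it?

## A Omitted proofs from Section 2

Here $\mathbb E_j$ conditions on everything drawn before $(x_j,y_j)$, including the preliminary batch, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The constant in (2.2) is taken small enough that $\eta\le\eta L\le1/4$. Three standard inequalities are used.

**(I)** If $X_j\in[0,R]$ are adapted, then each of the bounds

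$$\sum_{j<t}X_j\le2\sum_{j<t}\mathbb E_jX_j+RL,\qquad\sum_{j<t}\mathbb E_jX_j\le2\sum_{j<t}X_j+2RL$$

holds with probability at least $1-\delta$. These follow from Markov's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

**(II)** (Bercu and Touati, 2008.) Let $X_j$ be square-integrable martingale differences, and fix $V>0$. With probability at least $1-\delta$, every $n$ with $\sum_{j<n}(X_j^2+\mathbb E_jX_j^2)\le V$ satisfies $\sum_{j<n}X_j\le\sqrt{2VL}$. This follows from $e^{z-z^2/2}\le1+z+z^2/2$ and the maximal inequality for nonnegative supermartingales.

**(III)** (Pinelis, 1994.) Let $S$ be a sum of independent centered Euclidean vectors of norm at most $R$, with $\mathbb E|S|^2\le V$. Then $\Pr[|S|\ge r]\le2\exp(-r^2/(2V+2Rr))$. Consequently $\|S\|_q\le C(\sqrt{qV}+qR)$ for $q\ge1$.

*Proof of Lemma 2.2.* Each of $\zeta_0,\dots,\zeta_{t-1},\hat\zeta$ has the form

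$$\zeta=\eta\sum_{m<t}\pi_m(H)\,\varepsilon_m,$$

with deterministic polynomials $\pi_m$ and independent copies $\varepsilon_m$ of $\varepsilon$. For $\zeta_j$, these polynomials are

$$\pi_m(\lambda)=(1-\eta\lambda)^{j-1-m}\,\mathbf 1[m<j]\quad\text{(SGD)},\qquad\pi_m(\lambda)=\frac1t\sum_{n<j}(1-\eta\lambda)^n\quad\text{(anchored)},$$

and for $\hat\zeta$ they are the averages over $j$. In all cases, for $\lambda\in[0,1]$,

$$0\le\pi_m(\lambda)\le1,\qquad\eta\lambda\sum_m\pi_m(\lambda)\le1 .$$

For $\hat\zeta$, and for every $\zeta_j$ of an anchored pass, one also has

$$\eta\lambda t\,\pi_m(\lambda)\le1. \tag{A.1}$$

Fix a vector $v$. The summands of $\langle\zeta,v\rangle$ are bounded by $2\eta|v|$. By (2.1), their total variance is at most

$$\kappa\eta^2\sum_mv^\top H\pi_m(H)^2v\le\kappa\eta|v|^2 .$$

Thus (III) gives

$$\|\langle\zeta,v\rangle\|_{4L}\le C\sqrt{\kappa\eta L}\,|v|. \tag{A.2}$$

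For $|v|\le2$, (III) and (2.2) also give $\Pr[|\langle\zeta,v\rangle|>1/2]\le\delta/(kt^2)$. Since $x_j$ is independent of $\zeta_j$, a union bound over times and classes proves the first claim of the lemma. A union bound over classes and Markov's inequality prove the second.

Next suppose (A.1) holds. Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda$, and put $\theta:=\min\{1,\eta\lambda t\}$. Then

$$\eta\lambda t\,\pi_m(\lambda)\le\theta,\qquad\lambda\pi_m(\lambda)^2\le\frac\theta{\eta t}.$$

Hence the summands of $\sqrt\lambda\langle\zeta,v\rangle$ are bounded by $2\sqrt{\eta\theta/t}$, and their total variance is at most $\kappa\theta/t$. By (III),

$$\|\lambda\langle\zeta,v\rangle^2\|_L\le C(\kappa L+\eta L^2)\theta/t\le C\kappa L\theta/t.$$

Summing over an eigenbasis,

$$\big\||\zeta|_H^2\big\|_L\le C\kappa Ld_{\eta t}/t. \tag{A.3}$$

For an anchored pass, $Z_0\le Z_2$ and $Z_4\le Z_2$, and (A.3) bounds $\|Z_2\|_L$.

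For SGD, (A.3) bounds $\|Z_0\|_L$. Since $\mathbb E\sum_ip_i|\phi^i|^2=\operatorname{tr}H$ and $|\phi^i|\le2$, Minkowski's inequality and (A.2) give

$$\|Z_2\|_L\le C\kappa\eta L\operatorname{tr}H,\qquad\|Z_4\|_L\le C(\kappa\eta L)^2\operatorname{tr}H .$$

In both cases $\|Z_0+Z_4+\eta LZ_2\|_L\le C\Gamma$. A random variable exceeds $e$ times this norm with probability at most $e^{-L}\le\delta$, which proves the third claim. ∎

*Proof of Lemma 2.4.* It suffices to obtain failure probability $C\delta$, since rescaling $\delta$ changes only the constants. Define the deterministic radius $\rho$ by

$$\rho^2:=|u|^2+\ln k+\eta t\big(\mathcal E(u)+\Gamma+\eta L\Phi\big)\ge\ln2 .$$

The goal is $\mathcal E(\hat w_t)\le C\rho^2/(\eta t)$. Write

$$D_j(v):=D(p(x_j),x_jv)\in[0,\ \ln k+2|v|],\qquad T_{j,q}:=\sum_ip_i(x_j)\min\{|a_{j,i}|^q,1\}\in[0,1].$$

Below, the concentration inequalities are applied to variables defined on the whole probability space. Their conclusions are then intersected with the event of Lemma 2.2, on which the truncation in $T_{j,q}$ is inactive.

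*The comparator.* By (I),

$$\eta\sum_{j<t}T_{j,4}\le2\eta tZ_4+\eta L\le C\rho^2, \tag{A.4}$$

$$\eta\sum_{j<t}D_j(u)\le2\eta t\,\mathcal E(u)+\eta L(\ln k+2|u|)\le C\rho^2 .$$

Part 2 of Lemma 2.3 therefore gives $\eta\sum_{j<t}f_j(u)\le C\rho^2$.

*The perturbations.* Since $H(x)\preceq I$, one has $|H(x)\zeta|^2\le\zeta^\top H(x)\zeta$. Hence, when $|a_j|_\infty\le1/2$,

$$|\nu_j|^2+\mathbb E_j|\nu_j|^2\le C\big(T_{j,2}+|\zeta_j|_H^2+|F(x_j)|^2+\Phi\big).$$

Applying (I) to $T_{j,2}$ and to $|F(x_j)|^2\le4$,

$$\sum_{j<t}\big(|\nu_j|^2+\mathbb E_j|\nu_j|^2\big)\le C(tZ_2+t\Phi+L)\le\frac{C\rho^2}{\eta^2L}. \tag{A.5}$$

Moreover, (III) gives $\eta t|\bar\nu|\le C\eta(\sqrt{t\Phi L}+L)\le C\rho$.

*The potential.* Let $r_j:=v_j-u$. By (2.4) and convexity,

$$|r_{j+1}|^2\le|r_j|^2-2\eta\big(f_j(v_j)-f_j(u)\big)+2\eta\langle\nu_j+\bar\nu,r_j\rangle+2\eta^2|\nabla f_j(v_j)|^2+2\eta^2|\nu_j+\bar\nu|^2 .$$

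Here $2\eta^2|\nabla f_j(v_j)|^2\le\eta f_j(v_j)$. Summing and inserting the preceding bounds shows that, for every $n\le t$,

$$|r_n|^2+\eta\sum_{j<n}f_j(v_j)\le C\rho^2+C\rho\max_{j<n}|r_j|+2\eta\sum_{j<n}\langle\nu_j,r_j\rangle. \tag{A.6}$$

For a constant $A\ge1$, apply (II) to $X_j:=\langle\nu_j,r_j\rangle\mathbf 1[|r_j|\le A\rho]$, with $V$ equal to $A^2\rho^2$ times the right side of (A.5). This gives $\eta\sum_{j<n}X_j\le CA\rho^2$ for all $n\le t$.

Thus, if $|r_j|\le A\rho$ for all $j<n$, the right side of (A.6) is at most $CA\rho^2$, with $C$ independent of $A$. Fix $A$ to be at least this $C$. Since $|r_0|=|u|\le\rho$, induction on $n$ yields

$$\max_{j\le t}|r_j|\le A\rho,\qquad\eta\sum_{j<t}f_j(v_j)\le A^2\rho^2 .$$

*The risk.* Part 2 of Lemma 2.3 and (A.4) now give $\eta\sum_{j<t}D_j(v_j)\le C\rho^2$. Apply the second bound in (I) to $D_j(v_j)\mathbf 1[|r_j|\le A\rho]$, which is at most $\ln k+C\rho$. Since $\mathbb E_jD_j(v_j)=\mathcal E(v_j)$,

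$$\mathcal E(\hat v)\le\frac1t\sum_{j<t}\mathcal E(v_j)\le\frac{C\rho^2}{\eta t}+\frac{CL(\ln k+\rho)}{t}\le\frac{C\rho^2}{\eta t}.$$

Finally, $\hat w_t=\hat v+\hat\zeta$. For inputs with $|\phi(x)\hat\zeta|_\infty\le1/2$, use part 1 of Lemma 2.3. The other inputs have probability at most $t^{-2}$. For these, use $D(p,s+b)\le D(p,s)+2|b|_\infty$ together with $|\phi(x)\hat\zeta|_\infty\le4\eta t\le t$. Altogether,

$$\mathcal E(\hat w_t)\le C\big(\mathcal E(\hat v)+Z_0\big)+\frac2t\le\frac{C\rho^2}{\eta t}.\qquad∎$$

*Proof of Theorem 2.1.* Let $u$ attain the minimum in $\Delta$. Part 1 is Lemma 2.4.

For part 2, let $\mathcal E_m$ be the value of $\mathcal E$ at the output of the pass of length $2^m$, and let $\mathcal E_{-1}:=\mathcal E(0)\le\ln k$. Conditionally on its anchor, apply Lemma 2.4 to this pass with failure probability $\delta_m:=2^{m-K-1}\delta$. These probabilities sum to at most $\delta$.

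Since $2^{K+1}\le t$, one has $k2^m/\delta_m\le kt/\delta$, so (2.2) holds for each pass. Moreover, $L_m:=\ln(2/\delta_m)$ is at most both $\ln(kt/\delta)$ and $(K+2-m)L$. Using $\Phi\le2\mathcal E_{m-1}$, and taking $c$ in (2.2) small enough,

$$\mathcal E_m\le\frac14\mathcal E_{m-1}+C\left(\mathcal E(u)+\frac{|u|^2+\ln k}{\eta2^m}+\frac{\kappa(K+2-m)L\,d_{\eta t}}{2^m}\right).$$

Since $2^K>t/8$, unrolling this recursion gives

$$\mathcal E_K\le4^{-K-1}\ln k+C\Delta\sum_{n\ge0}(n+2)2^{-n}\le C\Delta.\qquad∎$$

## B Omitted proofs from Section 3

Until the last paragraph, constants do not depend on $c_0$. The assumptions on $B$ and $t$ give

$$b\le c_0,\qquad bM\le2c_0,\qquad bM\ln t\le c_0B^2. \tag{B.1}$$

In particular, for small $c_0$, both inputs have norm at most one and $\mu M\le b$.

*Proof of Lemma 3.3.* By (3.1), $Y_{j+1}-Y_j$ is a $C\eta_j$-Lipschitz function of $(P_j,Q_j)$ which vanishes at zero. This pair is an average of $n_j$ independent vectors of norm at most one, which gives the first two claims.

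Now suppose $|z_j|\le b$. The label probabilities are $1/10$ and $\sigma(-\ln3-b)$, so

$$\mathbb E_jP_j=\frac{19}{20}\Big(\sigma(s_j)-\frac1{10}\Big),\qquad\left|\mathbb E_jQ_j-\frac1{20}\Big(\sigma(s_j/2)-\frac14\Big)\right|\le b. \tag{B.2}$$

Put $r:=s_j+\ln9$, $h:=s_{j+1}-s_j$, and $\chi(r):=\sqrt{1+r^2}$. By (3.1),

$$Y_{j+1}-Y_j=\eta_j(\alpha P_j-Q_j)+\beta\chi'(r)h+\beta W,\qquad W:=\chi(r+h)-\chi(r)-\chi'(r)h\ge0 .$$

By (B.2) and Lemma 3.2,

$$\mathbb E_j(\alpha P_j-Q_j)\ge\psi(s_j)/20-b\ge c\min\{r^2,1\}-b.$$

Also $|\chi'(r)|\le\min\{|r|,1\}$, and (B.2) gives $|\mathbb E_jh|\le C\eta_j(\min\{|r|,1\}+b)$. Therefore, for a small enough universal $\beta$,

$$\mathbb E_jY_{j+1}-Y_j\ge c\eta_j\min\{r^2,1\}-Cb\eta_j+\beta\,\mathbb E_jW .$$

If $|r|>1$, this proves the claim, since $\eta_j\ge\omega_j$.

If $|r|\le1$, then $W\ge c\min\{|h|,h^2\}$, because $\chi''\ge c$ on $[-2,2]$. The variable $S:=P_j+Q_j/2$ is an average of $n_j$ independent terms bounded by one. Each has variance at least $c$, owing to the label noise at $x^{(1)}$. Hence

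$$\mathbb E_jS^2\ge(\mathbb E_jS)^2+\frac c{n_j},\qquad\mathbb E_jS^4\le C\Big((\mathbb E_jS)^4+\frac1{n_j^2}\Big)\le C(\mathbb E_jS^2)^2 .$$

By the Paley–Zygmund inequality, $|h|=\eta_j|S|\ge c\omega_j$ with probability at least $c$. Thus $\mathbb E_jW\ge c\min\{\omega_j,\omega_j^2\}$. ∎

*Proof of Theorem 3.1.* Pad the run to exactly $t$ steps with idle steps, for which $\eta_j=n_j=\omega_j=0$.

The following observation is used three times. Suppose $U_j$ is adapted, $A_j$ is an event determined before step $j$, and $\mathbb E_je^{U_j}\le1$ on $A_j$. Then with probability at least $1-t^{-3}$,

$$\sum_{m\le j<n}U_j\le5\ln t\quad\text{for all }m<n\le t\text{ such that }A_m,\dots,A_{n-1}\text{ hold}. \tag{B.3}$$

Indeed, $\exp(\sum_{m\le j<n}U_j\mathbf 1[A_j])$ has mean at most one, and there are at most $t^2$ pairs $(m,n)$.

*The curved coordinate stays small.* Whatever the value of $z_j$, one has $|\mathbb E_jQ_j|\le1/20$, and the formula for $\mathbb E_jP_j$ in (B.2) holds. Hence $\mathbb E_j(P_j+Q_j/2)$ is at least $1/20$ when $s_j\ge4$, and at most $-1/20$ when $s_j\le-4$. Also $|s_{j+1}-s_j|\le\eta_j\le M$.

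Since $e^z\le1+z+z^2$ for $|z|\le1$, (B.3) applies to $U_j=\pm(s_{j+1}-s_j)/(20M)$ with $A_j=\{\pm s_j\ge4\}$. Each excursion into either region begins at $|s_j|\le4+M$. Therefore, with probability at least $1-2t^{-3}$,

$$\max_{j\le t}|s_j|\le CM\ln t. \tag{B.4}$$

*The potential falls slowly.* Let $\theta:=c_1/M$ for a small universal constant $c_1$. Since $\omega_j^2\le M\min\{\omega_j,\omega_j^2\}$, Lemma 3.3 shows that when $|z_j|\le b$,

$$\begin{aligned}\ln\mathbb E_je^{-\theta(Y_{j+1}-Y_j)}&\le-\theta(\mathbb E_jY_{j+1}-Y_j)+\theta^2\operatorname{Var}_j(Y_{j+1})\\&\le\theta\big(Cb\sqrt{n_j}\,\omega_j-c\min\{\omega_j,\omega_j^2\}\big).\end{aligned}$$

If $\omega_j\le1$, maximizing the quadratic bounds this by $C\theta b^2n_j$. If $\omega_j>1$, then $\sqrt{n_j}<M$, so by (B.1) it is nonpositive for small $c_0$.

Thus (B.3) applies to $U_j=-\theta(Y_{j+1}-Y_j+Cb^2n_j)$ with $A_j=\{|z_j|\le b\}$. Since $\sum_jn_j\le t$, with probability at least $1-t^{-3}$,

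$$Y_m-Y_n\le Cb^2t+CM\ln t\quad\text{whenever }|z_j|\le b\text{ for all }m\le j<n. \tag{B.5}$$

*Conclusion.* Both (B.4) and (B.5) hold with probability at least $1-3t^{-3}\ge1-1/t$. On this event, suppose $z_n<-b/2$ for some $n$, and take the first such $n$. Let $m<n$ be the last index with $z_m\ge0$, which exists since $z_0=0$. A step changes $z$ by at most $\mu M\le b$, so $|z_j|\le b$ for $m\le j<n$. By the definition of $Y$, together with (B.4) and (B.5),

$$\frac{B^2}{8b}=\frac b{2\mu}\le Y_m-Y_n+CM\ln t\le Cb^2t+CM\ln t .$$

Multiplying by $b/B^2$ and using (B.1) gives $1/8\le C(c_0^3+c_0)$, which is false for small $c_0$. Hence every iterate has $z\ge-b/2$, and so does every point $w$ of their convex hull.

For such a point,

$$\langle w-w^*,x^{(2)}\rangle-\tfrac12\langle w-w^*,x^{(1)}\rangle=z+b\ge b/2,$$

so one of its two logits is wrong by at least $b/3$. The conditional risk at each input is convex in the logit and minimized at the true logit. Within distance one of the true logit, its second derivative is at least $c$. Each input has probability at least $1/20$, and therefore

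$$\mathcal R(w)-\mathcal R(w^*)\ge cb^2=c\,c_0^2\,(B^2/t)^{2/3}.\qquad∎$$
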